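# Approaching the Global Optimum of Semi-Discrete Optimal Control Problems from Arbitrary Definite Conditions, Uniformly in the Horizon

Claude

*Autonomous unpublished manuscript*

*Abstract:* **Evolution equations for Optimal Control Problems (OCPs) may start from infeasible guesses, but they stop at any extremal. We study the noisy gradient evolution of the cost plus a penalty on the dynamics error. The setting is a semi-discrete OCP with fixed terminal time, box-bounded variables and uniformly $C^2$ data, for one system or a lattice of locally coupled subsystems. From every guess, with high probability, the best iterate has small mean dynamics error and a cost at most $\varepsilon$ per node above the global minimum. The number of steps is independent of the horizon and of the number of subsystems, and no convexity or controllability is assumed. Under a quadratic growth condition implied by quadratic strict dissipativity with Lipschitz storage, for one system or a string of subsystems, the averaged iterate approximates the optimal solution at every node after logarithmically many steps. The constants are very large. Infeasibility is essential: for an explicit tracking problem, the corresponding feasible evolution from a random guess fails for an exponentially long time.**

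## I. INTRODUCTION

Numerical methods for Optimal Control Problems (OCPs) are mostly local. Dynamic programming is global, but its cost grows exponentially with the state dimension. It has long been observed that local methods tolerate poor guesses better when their iterates may violate the dynamics, as in multiple shooting [2]. Existing explanations concern the smoothness of the objective [3] or the sensitivity near a solution [4], and do not give global optimality.

The Variation Evolving Method (VEM) obtains a solution as the limit of an evolution in a virtual time $\tau$. Zhang, Yong and Qian [1] extended it to arbitrary definite conditions, that is, to initial guesses that need not be feasible. Their analysis uses an unconstrained functional, the cost plus the $L^1$ norm of the dynamics error, which they regard as a proof device without computational use. Their aim is to reach the optimal solution from any guess. However, every extremal is an equilibrium of their equation, and the number of local minima can grow exponentially with the horizon.

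Noise is the usual remedy. Kurtz and Burdick [5] and Psenka et al. [6] add it to infeasible trajectory optimizers, with good numerical results. Ref. [5] suggests that infeasibility helps to escape local minima, and names conditions for global optimality as an open challenge. Shi [7] studies noisy evolution of the control alone. General nonconvex guarantees for such Langevin methods [8][9] deteriorate exponentially with the number of unknowns, and therefore with the horizon. Polynomial bounds are known for certain block-separable objectives [10], but the dynamics of an OCP couples all stages.

In this paper the functional of Ref. [1], slightly smoothed, drives the evolution. We consider semi-discrete OCPs with box-bounded variables and uniformly $C^2$ data, for one system or a lattice of locally coupled subsystems. A node is one subsystem at one sampling time. Three results are proved.

1. From every guess, a number of noisy gradient steps independent of the number of nodes gives, with high probability, a small mean dynamics error and a cost at most $\varepsilon$ per node above the global minimum (Theorem 1).
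2. Under a uniform quadratic growth condition, for one system or a string of subsystems, logarithmically many steps give the optimal solution to a prescribed accuracy at all nodes simultaneously (Theorem 2). If that solution is interior and uniformly regular, Newton's method then converges to it quadratically (Corollary 1).
3. For an explicit problem covered by Theorem 2, a continuous feasible evolution from a typical guess must climb a barrier proportional to the horizon. Its noisy version fails for an exponentially long time at every constant noise level in $[0,1]$ (Theorem 3).

To our knowledge, these are the first global guarantees for a gradient evolution on general nonconvex OCPs that are uniform in the horizon and in the number of subsystems. They describe scaling only, since the constants are far too large for tuning. An estimate like Theorem 1 can also be obtained by exhaustive search over blocks. The point here is that the plain evolution achieves it.

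The free-energy balance in the proofs is due to Holley [11] and to Holley and Stroock [12], who showed that stationary laws of stochastic Ising models in one and two dimensions are Gibbs measures. Fritz [13] treated diffusions. Drawing algorithmic conclusions from small dissipation, without mixing, is also the theme of Ref. [14], and the shifted grid comes from Ref. [15]. We combine these tools with the splicing of infeasible trajectories to pass from local equilibrium to global optimality.

Throughout, the terminal time and the sampling interval are fixed, and the OCP is assumed feasible. Section II explains the principle, Section III proves convergence, and Section IV treats the example.

## II. PRINCIPLE OF THE METHOD

A Lyapunov functional $V$ of a deterministic evolution stops decreasing at every critical point. With noise of level $\theta$, its role passes to the free energy, which is the mean of $V$ plus $\theta$ times the relative entropy of the law. The free energy can fall only by a bounded amount per node. Its dissipation per node is therefore small after a time that does not depend on the size of the problem.

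This does not put the whole trajectory in equilibrium. It does put a typical short window in equilibrium, so that at low noise the window is nearly optimal given its surroundings. Since infeasible trajectories are allowed, any piece of the optimal trajectory may be pasted into the window, at a price proportional to its boundary. Optimality on windows thus becomes global optimality.

Let $Q\subset\mathbb R^d$ be a compact box with nonempty interior. We write $\lambda$ for the uniform probability on a finite power of $Q$, and $H(\cdot|\cdot)$ for relative entropy. Two known facts are needed.

**Lemma 1**:

i) [16][17] There is a constant $c_Q$, independent of the power of $Q$, with the following property. If $U\in C^1$, $\pi\propto e^{-U}\lambda$, and the probability $\nu$ has a positive $C^1$ density, then

$$H(\nu|\pi)\le c_Q\,e^{\max U-\min U}\int\Big|\nabla\log\frac{\mathrm d\nu}{\mathrm d\pi}\Big|^2\mathrm d\nu. \tag{1}$$

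ii) [18] The Skorokhod map, which reflects a right-continuous path with left limits into a compact interval, is Lipschitz in the supremum norm, uniformly in the time span. On step paths it acts by successive projections.

The next lemma will be used twice.

**Lemma 2**: For all $C_1,\zeta>0$ there is an integer $R\ge1$ such that, if $0\le S_0\le\dots\le S_R\le C_1R^2$ and

$$S_{j-1}\le C_1\sqrt{j\,(S_j-S_{j-1})}+\zeta,\qquad 1\le j\le R, \tag{2}$$

then $S_0\le2\zeta$.

Proof: Suppose $S_0>2\zeta$. Then Eq. (2) gives $S_j-S_{j-1}\ge S_{j-1}^2/(4C_1^2j)$. Hence $S_j\ge(\zeta/C_1)^2\sum_{l\le j}1/l$, which exceeds $12C_1^2$ from some index $j_1=j_1(C_1,\zeta)$ on. For $j>j_1$ we obtain $S_j\ge(1+3/j)S_{j-1}$, so $S_R\ge12C_1^2\big(R/(j_1+3)\big)^3$. For large $R$ this contradicts $S_R\le C_1R^2$. ■

## III. STOCHASTIC EVOLUTION EQUATION

Let the subsystems be indexed by a finite set $\Gamma\subset\mathbb Z^q$. The case $q=0$ is a single system, and $q=1$ is a string, such as a vehicle platoon. With $N$ sampling times, the set of nodes is

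$$\Lambda=\{0,\dots,N-1\}\times\Gamma\subset\mathbb Z^{q+1}.$$

Distances between nodes are measured in the maximum norm. Node $i=(k,a)$ carries a state and a control, $z_i=(x_i,u_i)\in Q$.

**Problem 1**: Over $z\in Q^\Lambda$, minimize

$$J(z)=\sum_{i\in\Lambda}\ell_i(z) \tag{3}$$

subject to

$$e_i(z):=x_i-F_i(z)=0,\qquad i\in\Lambda. \tag{4}$$

Here $F_{(0,a)}$ is the prescribed initial state. For $k\ge1$, $F_{(k,a)}$ depends only on the $z_{(k-1,b)}$ with $|b-a|\le1$. The stage cost $\ell_i$ depends only on the nodes within distance 1 of $i$, and includes any terminal cost. All $F_i$ and $\ell_i$ are $C^2$, and they and their derivatives up to order two are bounded by $B$. An optimal solution is denoted by $\hat z$, and $\hat J=J(\hat z)$.

For $q=0$ this is the multiple shooting form of a Bolza problem with finitely many control parameters per interval. The box either expresses actual constraints or is chosen large enough to contain the solution.

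### *A. Former results*

In Ref. [1] the dynamics error $e_f=\dot x-f(x,u,t)$ and the initial error $e_{x_0}$ decay exponentially in $\tau$, while the control descends the cost. Apart from a term that serves the free terminal time, the Lyapunov functional is

$$|e_{x_0}|+\int_{t_0}^{t_f}|e_f|\,\mathrm dt+c_1J. \tag{5}$$

The conclusion drawn there is that the limit is feasible and satisfies the first-order optimality conditions. If the errors are concentrated at the sampling times and $\mu=1/c_1$, then Eq. (5) becomes a multiple of $J+\mu\sum_i|e_i|$.

### *B. Modification of the evolution equation*

We no longer prescribe the decay of the errors. For $\mu>0$ and $0<\sigma\le1$, define

$$V=\sum_{i\in\Lambda}v_i,\qquad v_i=\ell_i+\mu\Big(\sqrt{\sigma^2+|e_i|^2}-\sigma\Big). \tag{6}$$

The bracket is nonnegative, is at least $|e_i|-\sigma$, and vanishes when $e_i=0$. In particular $\min V\le V(\hat z)=\hat J$. For $0<\theta\le1$, the evolution equation is

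$$\mathrm dz_i=-\nabla_iV(z)\,\mathrm d\tau+\sqrt{2\theta}\,\mathrm dW_i, \tag{7}$$

with independent Brownian motions $W_i$ and normal reflection at the boundary of $Q$. It has a unique strong solution [19]. It is integrated with a fixed step $h$ by

$$z^{l+1}=\Pi\big(z^l-h\nabla V(z^l)+\sqrt{2\theta h}\,\xi^l\big), \tag{8}$$

where $\Pi$ is the projection onto $Q^\Lambda$ and the $\xi^l$ are independent standard Gaussian vectors. The definite condition $z^0\in Q^\Lambda$ is arbitrary. One step takes $O(|\Lambda|)$ operations, and all nodes can be updated in parallel.

### *C. Mathematical validation*

All constants and smallness thresholds below may depend on $q,Q,B,\mu$ and on parameters fixed before them. **They never depend on $N$, on $\Gamma$, on the particular data, or on the guess.** Fix $G\ge1$, independent of $\sigma$ and $\theta$, such that

$$\operatorname{diam}Q\le G,\qquad |v_i|\le G,\qquad \sum_j|\nabla_iv_j|\le G. \tag{9}$$

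The following assumption is needed for Theorem 2 but not for Theorem 1.

**Assumption 1**: There is $\gamma>0$ such that, for all $z\in Q^\Lambda$,

$$J(z)+\mu\sum_i|e_i(z)|\ \ge\ \hat J+\gamma\sum_i|z_i-\hat z_i|^2. \tag{10}$$

This follows from the quadratic form of strict dissipativity [20] with Lipschitz storage. For instance, let $q=0$. Suppose that there are $\mu$-Lipschitz functions $\Theta_k$, with $\Theta_k(\hat x_k)=0$, such that

$$\ell_k(z)-\ell_k(\hat z)+\Theta_k(x_k)-\Theta_{k+1}(F_{k+1}(z))\ge\gamma|z_k-\hat z_k|^2,$$

where the $\Theta_N$ term is absent. Summing over $k$ gives Eq. (10). The assumption permits many local minima. For $x_{k+1}=u_k$, with a tilted double well in $u_k$ as the stage cost, there are $2^N$ of them.

For $A\subset\Lambda$, let $A^+$ be the set of nodes within distance 2 of $A$. Let $\partial A$ be the set of nodes of $A$ within distance 2 of $\Lambda\setminus A$. Note that $\nabla_iV$ depends only on the nodes within distance 2 of $i$.

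Let $\varrho$ be the density of $z(\tau)$ with respect to $\lambda$, let $\varrho_A$ be the density of $z_A(\tau)$, and put

$$g_i=\nabla_iV+\theta\nabla_i\log\varrho.$$

For $\tau>0$ the density is positive and $C^1$ in $(z,\tau)$. Indeed, even reflection turns Eq. (7) into a diffusion with bounded drift on a torus, and standard parabolic regularity applies to $\varrho e^{V/\theta}$. The Fokker–Planck equation reads

$$\int\psi\,\partial_\tau\varrho\,\mathrm d\lambda=-\sum_i\mathbb E[g_i\cdot\nabla_i\psi],\qquad\psi\in C^1(Q^\Lambda). \tag{11}$$

For $T>0$ and $i\in A$, write

$$\langle f\rangle=\frac1T\int_1^{T+1}\mathbb Ef\,\mathrm d\tau,\qquad g_i^A=\mathbb E[g_i\,|\,z_A],\qquad D_i^A=\langle|g_i^A|^2\rangle. \tag{12}$$

By Jensen's inequality, the dissipation $D_i^A$ increases with $A$. The next lemma is a finite-time form of the balance in Refs. [11]–[13].

**Lemma 3**: There is a constant $C_\theta$ such that, for every guess and every $A\subset\Lambda$,

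$$\sum_{i\in A}D_i^A\le G\sum_{i\in\partial A}\sqrt{D_i^A}+\frac{C_\theta|A|}{T}. \tag{13}$$

Proof: Let $V_A$ be the sum of those $v_j$ for which all nodes within distance 1 of $j$ lie in $A$. Then $V_A$ depends only on $z_A$, and $|V_A|\le G|A|$. For $i\in A$, the gradient $\nabla_i(V-V_A)$ is bounded by $G$ and vanishes unless $i\in\partial A$. Define

$$H_A=\int\varrho_A\log\varrho_A\,\mathrm d\lambda\ge0,\qquad\Phi_A=\mathbb EV_A+\theta H_A.$$

Since $\nabla_i\log\varrho_A=\mathbb E[\nabla_i\log\varrho\,|\,z_A]$, the function $\psi=V_A+\theta\log\varrho_A$ satisfies

$$\nabla_i\psi=g_i^A-\mathbb E[\nabla_i(V-V_A)\,|\,z_A],\qquad i\in A.$$

This depends only on $z_A$, so $g_i$ may be replaced by $g_i^A$ in Eq. (11). Using $\int\partial_\tau\varrho_A\,\mathrm d\lambda=0$, we get

$$\frac{\mathrm d\Phi_A}{\mathrm d\tau}\le-\sum_{i\in A}\mathbb E|g_i^A|^2+G\sum_{i\in\partial A}\mathbb E|g_i^A|. \tag{14}$$

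To bound $H_A(1)$, remove the drift of the nodes in $A$ on $[0,1]$ by Girsanov's theorem. The original path law has relative entropy at most $G^2|A|/(4\theta)$ with respect to the new one. Under the new law the coordinates of $z_A$ are independent reflected Brownian motions, so their joint density at time 1 is at most $K_\theta^{|A|}$ for a constant $K_\theta$. Therefore

$$H_A(1)\le\big(G^2/(4\theta)+\log K_\theta\big)|A|,$$

and $\Phi_A(1)-\Phi_A(T+1)\le C_\theta|A|$. Integrating Eq. (14) and applying the Cauchy–Schwarz inequality gives Eq. (13). ■

For a window $I\subset\Lambda$, the best improvement obtainable inside $I$ is

$$\operatorname{gap}_I(z)=V(z)-\min_{y_I\in Q^I}V(y_I,z_{\Lambda\setminus I}). \tag{15}$$

It depends only on $z_{I^+}$, and $0\le\operatorname{gap}_I\le G^2|I|$.

**Lemma 4**: Put $\eta(\theta)=\theta\big(d\log(1/\theta)+G^2\big)$. If $I^+\subset A$, then

$$\langle\operatorname{gap}_I\rangle\le\eta(\theta)|I|+\frac{c_Q}{\theta}\,e^{G^2|I|/\theta}\sum_{i\in I}D_i^A. \tag{16}$$

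Proof: Fix $\tau$ and condition on $z_{A\setminus I}$. Let $\nu$ be the conditional law of $z_I$, and let $\pi=Z^{-1}e^{-\operatorname{gap}_I/\theta}\lambda$ on $Q^I$. Then

$$\int\operatorname{gap}_I\,\mathrm d\nu\le\int\operatorname{gap}_I\,\mathrm d\nu+\theta H(\nu|\lambda)=\theta H(\nu|\pi)-\theta\log Z. \tag{17}$$

Shrink $Q^I$ by the factor $\theta$ towards a minimizer in Eq. (15). The resulting set has measure $\theta^{d|I|}$, and $\operatorname{gap}_I\le\theta G^2|I|$ on it. Hence $-\theta\log Z\le\eta(\theta)|I|$.

For $i\in I$, the gradient $\nabla_iV$ depends only on $z_A$. Thus

$$\theta\nabla_i\log\frac{\mathrm d\nu}{\mathrm d\pi}=\theta\nabla_i\log\varrho_A+\nabla_iV=g_i^A.$$

Apply Eq. (1) to $H(\nu|\pi)$, and average over $z_{A\setminus I}$ and $\tau$. ■

The next lemma is where infeasibility is used, since the spliced trajectories in it generally violate Eq. (4).

**Lemma 5**: For all $z\in Q^\Lambda$, $y_I\in Q^I$ and $\omega\in Q^{\Lambda\setminus I}$,

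$$V(z_I,\omega)-V(y_I,\omega)\le\operatorname{gap}_I(z)+2G\sum_{i\in I^+\setminus I}|\omega_i-z_i|. \tag{18}$$

Proof: The left side depends on $\omega$ only through the nodes of $I^+\setminus I$, and its gradient at each of them is bounded by $2G$. At $\omega=z_{\Lambda\setminus I}$ it is at most $\operatorname{gap}_I(z)$. ■

We next pass from Eq. (7) to the iterates (8).

**Lemma 6**: Fix $\sigma,\theta$, numbers $\epsilon,C_0>0$, and $T\ge C_0/\epsilon$. For every sufficiently small $h$ there is a constant $C$ with the following property. Let $f:Q^\Lambda\to[0,C_0]$ satisfy

$$|f(z)-f(z')|\le\sum_i\kappa_i|z_i-z_i'|,\qquad\kappa_i\ge0,\quad\sum_i\kappa_i\le C_0,$$

and suppose that $\langle f\rangle\le\epsilon$ for every guess. Then, for every guess, every $\delta\in(0,1)$ and every $M\ge C\log(2/\delta)$,

$$\mathbb P\Big(\frac1M\sum_{l<M}f(z^l)>5\epsilon\Big)\le\delta. \tag{19}$$

Proof: Drive Eqs. (7) and (8) by the same Brownian motions, and put

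$$\mathcal E(\tau)=\max_i\mathbb E\sup_{s\le\tau}\big|z_i(s)-z_i^{\lfloor s/h\rfloor}\big|.$$

Both processes are coordinatewise Skorokhod reflections of their accumulated increments. Each $\nabla_iV$ is bounded and is a Lipschitz function of boundedly many nodes. By Lemma 1 ii), for $\tau\le T$,

$$\mathcal E(\tau)\le C_\sigma\Big(\int_0^\tau\mathcal E(s)\,\mathrm ds+h+\mathbb E\sup_{s\le T}\big|W_i(s)-W_i(h\lfloor s/h\rfloor)\big|\Big).$$

By Gronwall's inequality, $\mathcal E(T)\to0$ as $h\to0$, uniformly in $\Lambda$ and the guess.

We have $T^{-1}\int_0^T\mathbb Ef\,\mathrm d\tau\le\epsilon+C_0/T\le2\epsilon$. With $L=\lfloor T/h\rfloor$ and $h$ small, it follows that $L^{-1}\sum_{l<L}\mathbb Ef(z^l)\le3\epsilon$ for every guess.

Split the iterates into consecutive groups of length $L$. By the Markov property, the average of $f$ over each group has conditional mean at most $3\epsilon$, given the history up to its first iterate. By the Azuma–Hoeffding inequality, the average over the complete groups exceeds $4\epsilon$ with probability at most $\exp(-2\lfloor M/L\rfloor\epsilon^2/C_0^2)$. The incomplete group contributes at most $C_0L/M\le\epsilon$ when $C$ is large. ■

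**Theorem 1:** Fix $\mu>0$, $\sigma\in(0,1]$ and $\varepsilon>0$. For every sufficiently small $\theta$, and then every sufficiently small $h$, there is a constant $C$ such that the following holds for every instance of Problem 1 and every guess. If $\delta\in(0,1)$ and $M\ge C\log(2/\delta)$, then with probability at least $1-\delta$ the iterate $z^*$ with the least $V$ among $z^0,\dots,z^{M-1}$ satisfies

$$V(z^*)\le\min V+\varepsilon|\Lambda|. \tag{20}$$

In that event,

$$J(z^*)\le\hat J+\varepsilon|\Lambda|,\qquad\frac1{|\Lambda|}\sum_i|e_i(z^*)|\le\sigma+\frac{2B+\varepsilon}{\mu}. \tag{21}$$

The choices of $\theta$, $h$ and $C$ are independent of $N$ and $\Gamma$.

Proof: Partition $\Lambda$ into windows $I$ by a grid of cubes of side $w$. Two nodes within distance 2 are separated by at most a fraction $2(q+1)/w$ of the shifts of this grid. Hence some shift gives

$$\sum_I|I^+\setminus I|\le\frac{C_q|\Lambda|}{w},\qquad C_q=2(q+1)5^{q+1}.$$

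Change $z$ into a minimizer of $V$ one window at a time, and apply Lemma 5 to each change. This gives

$$V(z)-\min V\le\sum_I\operatorname{gap}_I(z)+\frac{2G^2C_q|\Lambda|}{w}. \tag{22}$$

Use Lemmas 3 and 4 with $A=\Lambda$, for which $\partial A$ is empty. The function $f=(V-\min V)/|\Lambda|$ then satisfies

$$\langle f\rangle\le\frac{2G^2C_q}{w}+\eta(\theta)+\frac{c_QC_\theta}{\theta T}\,e^{G^2w^{q+1}/\theta}. \tag{23}$$

Choose $w$ large, $\theta$ small, and then $T\ge10G/\varepsilon$ large, so that $\langle f\rangle\le\varepsilon/5$. Lemma 6, with $C_0=2G$, gives Eq. (20).

Finally, Eq. (21) follows from $J\le V$, $\min V\le\hat J$, $|J|\le B|\Lambda|$, and $\mu\sum_i(|e_i|-\sigma)\le V-J$. ■

The mean error in Eq. (21) can be made as small as desired through $\mu$ and $\sigma$. In general this does not mean that a feasible trajectory is nearby. Two cases in which it does are the following.

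- Suppose that the dynamics preserves the state box and, for each control, contracts $\sum_a|x_a-x_a'|$ by a factor $\kappa<1$. Simulating the controls of $z^*$ then gives a feasible trajectory within total distance $\sum_i|e_i(z^*)|/(1-\kappa)$ of $z^*$.
- Under Assumption 1, for any $q$, Eqs. (10) and (20) give $|\Lambda|^{-1}\sum_i|z_i^*-\hat z_i|^2\le(\varepsilon+\mu\sigma)/\gamma$.

These averages still allow a large error at some nodes, for example at the first control, which is the one applied in receding horizon control. The next theorem excludes this.

**Theorem 2:** Let $q\le1$, and fix $\mu,\gamma,\varepsilon>0$. For all sufficiently small $\sigma$ and $\theta$, and then every sufficiently small $h$, there is a constant $C$ such that the following holds for every instance of Problem 1 satisfying Assumption 1 with these $\mu,\gamma$, and for every guess. If $\delta\in(0,1)$ and $M\ge C\log(2|\Lambda|/\delta)$, then $\bar z=M^{-1}\sum_{l<M}z^l$ satisfies

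$$\mathbb P\Big(\max_{i\in\Lambda}|\bar z_i-\hat z_i|\le\varepsilon\Big)\ge1-\delta. \tag{24}$$

The choices of $\sigma$, $\theta$, $h$ and $C$ are independent of $N$ and $\Gamma$.

Proof: Fix a node $o$, and let $I_j$ be the set of nodes within distance $2j$ of $o$. Then $I_{j-1}^+\subset I_j$ and $\partial I_j\subset I_j\setminus I_{j-1}$. Since $q\le1$,

$$|I_j|\le(4j+1)^2,\qquad|I_j\setminus I_{j-1}|\le32j. \tag{25}$$

*Step 1.* We show that, for fixed $R$ and $\theta$,

$$\sum_{i\in I_R}D_i^{I_R}\to0\quad\text{as }T\to\infty, \tag{26}$$

uniformly in the instance, the node $o$ and the guess. This is the argument of Ref. [12].

Put $S_j=\sum_{i\in I_{R+j}}D_i^{I_{R+j}}$. Since $D_i^A$ increases with $A$, the sum of $D_i^{I_{R+j}}$ over $I_{R+j}\setminus I_{R+j-1}$ is at most $S_j-S_{j-1}$. Lemma 3 and the Cauchy–Schwarz inequality give, for $j\ge1$,

$$S_j\le C_2\sqrt{j\,(S_j-S_{j-1})}+\frac{C_\theta(4R+4j+1)^2}{T},\qquad C_2=G\sqrt{32(R+1)}. \tag{27}$$

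Given $\zeta'\in(0,1]$, let $R'$ be the integer of Lemma 2 for the constants $C_2^2+2$ and $\zeta'$. For large $T$, the last term in Eq. (27) is at most $\zeta'$ for all $j\le R'$. Then Eq. (27) implies Eq. (2) with these constants, and also $S_{R'}\le C_2^2R'+2$. Lemma 2 gives $S_0\le2\zeta'$, which proves Eq. (26).

*Step 2.* Put $r_i=|z_i-\hat z_i|$ and $I=I_{j-1}$. The spliced trajectory $(z_I,\hat z_{\Lambda\setminus I})$ has no dynamics error outside $I_j$. By Assumption 1 and Lemma 5,

$$\gamma\sum_{i\in I}r_i^2-\mu\sigma|I_j|\le V(z_I,\hat z_{\Lambda\setminus I})-V(\hat z)\le\operatorname{gap}_I(z)+2G\sum_{i\in I_j\setminus I_{j-1}}r_i. \tag{28}$$

Now put $S_j=\sum_{i\in I_j}\langle r_i^2\rangle$, so that $S_j\le25G^2j^2$ for $j\ge1$. Averaging Eq. (28) and using Eq. (25), we get

$$S_{j-1}\le\frac{12G}{\gamma}\sqrt{j\,(S_j-S_{j-1})}+\frac{\langle\operatorname{gap}_{I_{j-1}}\rangle+\mu\sigma|I_j|}{\gamma}. \tag{29}$$

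Let $R$ be the integer of Lemma 2 for $C_1=\max(25G^2,12G/\gamma)$ and $\zeta=\varepsilon^2/10$. It does not depend on $\sigma$ or $\theta$. Take these so small that

$$\big(\mu\sigma+\eta(\theta)\big)(4R+1)^2\le\gamma\zeta/2.$$

By Lemma 4 with $A=I_R$, and by Eq. (26), the last term of Eq. (29) is at most $\zeta$ for all $j\le R$ once $T$ is large. Lemma 2 gives $\langle r_o^2\rangle=S_0\le\varepsilon^2/5$ for every guess.

*Step 3.* Increase $T$ if necessary, and apply Lemma 6 to $f=r_o^2$, with $C_0=2G^2$ and with $\delta/|\Lambda|$ in place of $\delta$. By Jensen's inequality, $|\bar z_o-\hat z_o|\le\varepsilon$ except with probability $\delta/|\Lambda|$. A union bound over $o$ gives Eq. (24). ■

### *D. Deterministic refinement*

The constant in Theorem 2 grows very fast as $\varepsilon\to0$. For a regular solution, however, one fixed accuracy suffices. Define

$$\mathcal R(z,p)=\big(\nabla J(z)+\mathrm De(z)^{\mathrm T}p,\ e(z)\big). \tag{30}$$

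Under Assumption 1, $\hat z$ minimizes $J+\mu\sum_i|e_i|$. If it is interior, the first-order condition gives a multiplier $\hat p$ with $\mathcal R(\hat z,\hat p)=0$ and $|\hat p_i|\le\mu$.

**Assumption 2**: The third derivatives of the data are bounded by $B$, every $\hat z_i$ is at distance at least $1/B$ from the boundary of $Q$, and $\|\mathrm D\mathcal R(\hat z,\hat p)^{-1}\|_2\le B$.

**Corollary 1:** Let $q\le1$, and let Assumptions 1 and 2 hold. There is $\varepsilon_0>0$, independent of $N$ and $\Gamma$, with the following property. Compute $\bar z$ as in Theorem 2 with $\varepsilon=\varepsilon_0$, and let $\bar p$ minimize $\|\nabla J(\bar z)+\mathrm De(\bar z)^{\mathrm T}p\|_2$. With probability at least $1-\delta$, for every $l$, the $l$-th Newton iterate for $\mathcal R=0$ from $(\bar z,\bar p)$ is within $2^{-2^l}$ of $(\hat z,\hat p)$ at every node.

Proof: We use the decay of inverses of band matrices, as in Refs. [4][21]. Suppose that a block matrix $\mathcal A$ couples only nodes within distance 2, and that $\|\mathcal A\|_2,\|\mathcal A^{-1}\|_2\le K$. Then

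$$\mathcal A^{-1}=K^{-2}\sum_{l\ge0}(\mathrm{Id}-K^{-2}\mathcal A^{\mathrm T}\mathcal A)^l\mathcal A^{\mathrm T}.$$

The $l$-th term has range at most $4l+2$ and 2-norm at most $(1-K^{-4})^l$. Hence $\mathcal A^{-1}$ is bounded in the maximum norm over nodes, independently of $\Lambda$.

This applies to $\mathrm D\mathcal R(\hat z,\hat p)$. Assumption 2 also gives $\|\mathrm De(\hat z)^{\mathrm T}p\|_2\ge\|p\|_2/B$. So, on the event in Eq. (24) and for small $\varepsilon_0$, it applies to $EE^{\mathrm T}$, where $E=\mathrm De(\bar z)$. Consequently

$$\bar p-\hat p=-(EE^{\mathrm T})^{-1}E\big(\nabla J(\bar z)+E^{\mathrm T}\hat p\big)$$

is $O(\varepsilon_0)$ in the maximum norm. In that norm, $\mathrm D\mathcal R$ is Lipschitz near $(\hat z,\hat p)$, uniformly in $\Lambda$. The local quadratic convergence theorem for Newton's method gives the claim for small $\varepsilon_0$. ■

## IV. ILLUSTRATIVE EXAMPLE

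We now show that noise does not suffice when feasibility is maintained. The cost is deliberately a convex tracking cost with minimum zero, so the difficulty comes from feasibility alone.

**Example 1**: Let $x=(a,b)\in\mathbb C^2$, with state box $[-2,2]^4$ and $a_0=b_0=1$. The control $u\in[-\frac12,\frac12]$ is constant on unit intervals. Put

$$g(a,u)=\chi(|a|)\,(a/|a|)^3e^{2\pi\mathrm i\alpha u},\qquad\alpha=3^{-7},$$

where $\chi$ is smooth, vanishes near 0, and equals 1 on $[\frac12,\infty)$.

In the first half of each interval, $\dot a=0$ and $\dot b=\kappa(g(a,u)-b)$. In the second half, $\dot a=\kappa(b-a)$ and $\dot b=0$. With $\beta=e^{-\kappa/2}=10^{-8}$, the sampled system is

$$b_{k+1}=(1-\beta)g(a_k,u_k)+\beta b_k,\qquad a_{k+1}=(1-\beta)b_{k+1}+\beta a_k. \tag{31}$$

Let $(\hat x,\hat u)$ be any feasible reference, and take

$$\ell_k=\tfrac12|x_k-\hat x_k|^2+10^{-3}(u_k-\hat u_k)^2. \tag{32}$$

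Then $\hat J=0$, and Assumption 1 holds with $\gamma=10^{-3}$ for every $\mu$. By Theorem 2, $O(\log N)$ steps of Eq. (8) suffice from any guess.

A feasible evolution instead moves $u$ in the cube $[-\frac12,\frac12]^N$, with the states given by Eq. (31). We write $J(u)$ for the resulting cost.

**Theorem 3:** There is $c>0$ such that the following holds in Example 1 for all large $N$ and every reference. Let the guess $u^0$ be uniform on the cube.

i) With probability at least $1-e^{-cN}$, we have $J(u^0)\le2.01N$, and every continuous path of controls from $u^0$ to $\{J\le N\}$ passes through a point with $J\ge2.6N$. Along such a path, $a_{N-1}$ turns at least $3^{N/3-1}$ times around the origin.

ii) For any constant $\theta\in[0,1]$, let $u(\tau)$ solve $\mathrm du=-\nabla J\,\mathrm d\tau+\sqrt{2\theta}\,\mathrm dW$ from $u^0$, with reflection in the cube. With probability at least $1-e^{-cN}$, we have $J(u(\tau))\ge cN$ for all $\tau\le e^N$.

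Proof: *Reduction to one variable.* By induction, $|a_k|,|b_k|\le1$ and $|a_k|\ge\frac12$, with

$$|a_{k+1}-g(a_k,u_k)|\le4\beta,\qquad|a_k-b_k|\le2\beta.$$

Thus $a_k=|a_k|e^{2\pi\mathrm i\phi_k}$, where $\phi_0=0$, each $\phi_k\in\mathbb R$ is continuous in $(u_0,\dots,u_{k-1})$, and

$$|\phi_{k+1}-3\phi_k-\alpha u_k|\le\beta. \tag{33}$$

Put $\Delta_k=\phi_k(u)-\phi_k(\hat u)$ and $P(t)=2-2\cos2\pi t$. The function $P$ is $4\pi$-Lipschitz, and $|\ell_k-P(\Delta_k)|\le48\beta+10^{-3}$.

Let $y(u)=3^{1-N}\Delta_{N-1}$. Since $|\Delta_{k+1}-3\Delta_k|\le\alpha+2\beta$, summing a geometric series gives $|\Delta_k-3^ky|\le(\alpha+2\beta)/2$. Therefore

$$|\ell_k-P(3^ky)|\le0.004\quad\text{for all }k\text{ and }u. \tag{34}$$

*Typical guesses.* For $k\ge8$, define at $u=u^0$

$$\psi_k=3^8\phi_{k-8}+\alpha\sum_{j=0}^73^{7-j}u_{k-8+j}-\phi_k(\hat u).$$

By Eq. (33), $|\psi_k-\Delta_k|\le3^8\beta/2$, so $|\ell_k-P(\psi_k)|\le0.002$. The coefficient of $u_{k-8}$ in $\psi_k$ is 1. Hence $\psi_k$ is uniform modulo 1, given the controls with index below $k-8$. Along each residue class of $k$ modulo 8, the variables $P(\psi_k)$ are therefore independent with mean 2.

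Put $K=\lfloor2N/3\rfloor$. By Hoeffding's inequality, except with exponentially small probability,

$$J(u^0)\le2.01N,\qquad\sum_{k<K}\ell_k(u^0)\ge2K-0.01N. \tag{35}$$

*Proof of i).* Assume Eq. (35). If $|y(u)-y(u^0)|\le3^{-K}$, then Eq. (34) gives

$$\sum_{k<K}\ell_k(u)\ge2K-0.02N-2\pi>N. \tag{36}$$

A path to $\{J\le N\}$ must therefore change $y$ by more than $3^{-K}$. It thus changes $\phi_{N-1}$ by more than $3^{N-1-K}\ge3^{N/3-1}$.

By continuity, the path contains a control with $|y(u)-y(u^0)|\le3^{-K}$ and $3^Ky(u)\in\frac12+\mathbb Z$. There $P(3^ky)=4$ for all $k\ge K$. By Eqs. (34) and (36),

$$J(u)\ge2K+4(N-K)-0.03N-2\pi\ge2.6N.$$

*Proof of ii).* For $\theta=0$ the cost does not increase, so i) applies. Let $\theta>0$.

By the chain rule, $|\nabla J|\le e^{C_3N}$ for a constant $C_3\ge1$. Cover $[0,e^N]$ by a grid of step $t_*=e^{-(2C_3+3)N}$. It has at most $e^{C_4N}$ points, where $C_4=2C_3+5$. Except with probability at most $e^{-N}$, no Brownian coordinate moves by more than $\sqrt{t_*}\,e^{N/2}$ within any grid interval. By Lemma 1 ii), $J$ then varies by at most 1 on each interval. So it suffices to consider grid times.

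The measure $e^{-J/\theta}\mathrm du$ is invariant. Hence a bound of the form $e^{(J_0-J)/\theta}$ on the density of an initial sub-probability law is preserved for all $\tau$. Put $\theta_1=1/(2C_4+2)$.

If $\theta\le\theta_1$, restrict the initial law to the event (35) and take $J_0=2.01N$. At each grid time, the restricted probability of $J\ge2.6N-1$ is at most $e^{-N/(2\theta)}\le e^{-(C_4+1)N}$. By a union bound, the barrier in i) is not reached, and so $J>N$ throughout, except with exponentially small probability.

If $\theta>\theta_1$, take $J_0=5N\ge\max J$. The density then stays below $e^{5N/\theta_1}$. By Eq. (32), the set $\{J\le2cN\}$ lies in a ball of radius $\sqrt{2000cN}$, whose volume is at most $(4000\pi ec)^{N/2}$. For small $c$, its probability at each grid time is at most $e^{-(C_4+1)N}$. A union bound, with a further decrease of $c$, completes the proof. ■

Part i) does not refer to any particular equation. It shows that, from a typical guess, no continuous feasible descent can even halve the cost, whatever its gain or preconditioner.

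## V. CONCLUSION

The unconstrained functional of Ref. [1] has a computational role. For semi-discrete OCPs with box-bounded variables and uniformly smooth, locally coupled data, its noisy gradient evolution attains a near-optimal cost per node and a small mean dynamics error from any guess. The number of steps is independent of the size of the problem. Under quadratic growth, for one system or a string, logarithmically many steps locate the global optimum at every node. The reason is that infeasible trajectories can be spliced, and Theorem 3 shows that losing this freedom can cost exponential time.

Practical constants, uniformity under refinement of the sampling interval, free terminal time, and the estimate at every node for $q\ge2$ are not established here.
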